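# HyperLTL for Branching-Time Observational Properties of Discrete-Event Systems: Three Traces for A-Diagnosability, Two Traces with Restart

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Yin and Li gave HyperLTL formulae for a list of observational properties of partially-observed discrete-event systems (DES). They argued that branching-time properties such as A-diagnosability and A-detectability lie outside their framework. We show that these properties are definable in it, and we determine how many traces are needed. Our systems are finite and live, with one observer and no unobservable cycle. Our formulae do not depend on the system.

We introduce a branching-time logic of current, initial and delayed state estimates. Over the modified Kripke structure of Zhao et al., every property in this logic is definable in HyperLTL, but the required alternation depth is unbounded. For A-diagnosability and A-detectability, the prefix $\forall\forall\exists$ suffices and is optimal. Once restart transitions are added, the two-trace prefix $\forall\exists$ suffices for the whole logic. More precisely, with restart, $\forall\exists^d$ defines exactly the properties of the $N$-state Kripke structure that are decidable in nondeterministic space $O(N^d\log N)$.

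**Index Terms.** Discrete-Event Systems, Partial Observation, HyperLTL, A-Diagnosability, Expressive Completeness.

## I. Introduction

### A. Motivation

Observational properties describe what can be inferred about a DES from a masked record of its events. Zhao, Yin and Li [1] proposed to check them with a single engine: the system becomes a Kripke structure, and the property becomes a sentence of HyperLTL [2]. They treated diagnosability, predictability, four kinds of detectability and three kinds of opacity, each by its own two-trace formula.

Their paper ends with a limitation. A-diagnosability [3] and A-detectability [4] ask whether a suitable continuation *exists* after each finite behavior. The authors regard such requirements as beyond HyperLTL and suggest moving to HyperCTL$^*$. This leaves two questions. Which observational properties can HyperLTL express over a Kripke structure that is fixed in advance? Which quantifier prefixes do they need?

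### B. Related Works

Later frameworks for DES treat nested inference among several observers by means of dedicated observer constructions [6], [7]. The approach of [1] has also been carried over to continuous-state stochastic systems on a finite horizon [8]. These works do not characterize what HyperLTL can define.

In logic, knowledge operators can be translated into HyperLTL once auxiliary propositions are available to mark instants [2]. They can also be translated into logics that quantify over paths and instants [10]. Without markers, even HyperCTL$^*$ does not subsume epistemic CTL$^*$ [9]. The translations spend new quantifiers on nested operators, and the alternation hierarchy of HyperLTL is strict in general [11].

Model checking with one alternation is PSPACE-complete in the size of the structure [2], and so is A-diagnosability [5]. This yields a reduction that builds a special structure for the property. It does not yield a formula over a structure shared by all properties.

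Our proofs borrow four classical ideas:

- A word can spell out a computation while an automaton searches it for an error [13].
- A small Büchi automaton can detect a cycle among pairs listed infinitely often [14].
- Data can be stored in the order of keys [15].
- Games on alternating structures separate quantifier prefixes [12].

### C. Our Results and Contributions

We define an *estimate logic* that contains the nine properties of [1], periodic detectability, A-diagnosability and A-detectability. Let $\tilde K_G$ be the modified Kripke structure of [1]. Let $K_G^\circ$ be the same structure with added transitions back to the initial states. Under the standing assumptions of [1], and for sentences independent of the system, we prove the following.

- Over $\tilde K_G$, the whole estimate logic is definable, but not within any fixed alternation depth (Theorem 1).
- Over $\tilde K_G$, A-diagnosability and A-detectability are definable with prefix $\forall\forall\exists$. Neither the number of traces nor the alternation depth can be lowered (Theorem 2).
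- Over $K_G^\circ$, the expressive power of each prefix with one alternation is exactly a nondeterministic space class (Theorem 3).
- Over $K_G^\circ$, the prefix $\forall\exists$, which [1] uses for opacity, defines the whole estimate logic. So does $\exists\forall$ (Theorem 4).

These are results on expressive power. The sentences are large, and we do not claim faster verification of individual properties.

### D. Organization

Sections II and III fix the model and the Kripke structures. Section IV treats the estimate logic. Section V contains the main construction. Section VI applies it to $\tilde K_G$, and Section VII applies it to $K_G^\circ$. Section VIII concludes.

## II. Preliminaries

### A. System Model

A system is a finite automaton $G=(X,\Sigma,\delta,X_0)$ with a partial transition function, $X_0\ne\emptyset$, and a mask $M:\Sigma\to\mathcal O\cup\{\epsilon\}$. As in [1], every state has an outgoing transition and no cycle is unobservable.

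We fix a finite set of *attributes*, which each system interprets as sets of states. They include $\mathit{Init}$ (the set $X_0$), $S$ (secret) and $F$ (faulty). Successors of faulty states are faulty.

For an observation $\alpha\beta$, the *delayed-state estimate* is
$$\hat X(\alpha\mid\alpha\beta)=\{\delta(x_0,s): x_0\in X_0,\ M(s)=\alpha,\ \delta(x_0,sw)\text{ is defined for some }w\text{ with }M(w)=\beta\}.$$
The *current-state estimate* is $\hat X(\alpha)=\hat X(\alpha\mid\alpha)$. The *initial-state estimate* is $X_0\cap\hat X(\epsilon\mid\alpha)$.

### B. LTL and HyperLTL

A HyperLTL sentence consists of a prefix of trace quantifiers and an LTL formula whose propositions are indexed by the trace variables. The quantifiers range over the infinite traces of a Kripke structure, which are read synchronously [2]. We use three known results.

- **(T1)** Every first-order sentence over $(\mathbb N,<)$ with unary predicates is equivalent to an LTL formula evaluated at instant $0$ [16].
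- **(T2)** Nondeterministic space classes with at least logarithmic space are closed under complement [17].
- **(T3)** Every LTL formula has an equivalent Büchi automaton [18]. A $k$-state Büchi automaton has a complement whose states consist of a partial ranking of the states in $\{0,\dots,2k\}$ and a set of states [19]. These can be stored, and their transitions checked, in space $O(k\log k)$.

## III. Partially-Observed DES in Kripke Structure

**Definition 1 (Kripke Structures).** The first two structures below are those of [1].

- $K_G$ has initial states $Q_0=\{(x,\epsilon):x\in\hat X(\epsilon)\}$. It has a transition $(x,o)\to(x',o')$ whenever $o'\in\mathcal O$ and $\delta(x,s)=x'$ for some $s$ with $M(s)=o'$. Its set of reachable states is $Q$, and $N=|Q|$. State $(x,o)$ is labeled by $x$, and also by $o$ if $o\ne\epsilon$.
- $\tilde K_G$ adds, for each $q=(x,o)\in Q$, a copy $q^c$ labeled $\{x,\tau\}$ and the transitions $q\to q^c\to q$.
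- $K_G^\circ$ adds to $\tilde K_G$ the *restart* transitions $Q\times Q_0$.

Unless stated otherwise, a *run* is a run of $K_G$. Every finite run extends to an infinite one. The set $\hat X(o_1\cdots o_k\mid o_1\cdots o_n)$ consists of the system states occupied at instant $k$ by runs with observation $o_1\cdots o_n$.

**Definition 2 (Definability).** A formula is *uniform* if its atoms have the forms
$$\tau^\pi,\qquad \epsilon^\pi,\qquad P^\pi,\qquad x^\pi=x^{\pi'},\qquad o^\pi=o^{\pi'}.$$
Here $P$ is an attribute, and $\epsilon^\pi$ says that no observation proposition holds. The equalities compare state propositions and observation propositions, respectively. As in [1], each atom abbreviates a Boolean formula of size $O(|X|+|\mathcal O|)$.

A property is *definable over $\tilde K_G$* if a single uniform sentence holds in $\tilde K_G$ for exactly the systems $G$ that have the property. Definability over $K_G^\circ$ is analogous.

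## IV. Estimate Logic in HyperLTL

**Definition 3 (Estimate Logic).** Formulae are generated by
$$\varphi::=\top\mid P\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf E\psi\mid\mathsf{Cur}_r\varphi\mid\mathsf{Del}_r\gamma\mid{\downarrow}\varphi .$$
Here $r\ge1$, $\gamma$ is a Boolean combination of attributes, and $\psi$ is an LTL formula whose atoms are formulae of the logic.

A formula is evaluated at a finite run $\rho=q_0\cdots q_n$ with a *mark* $k\le n$. Only $\downarrow$ changes the mark.

- $P$ holds if $q_n$ has attribute $P$.
- $\mathsf E\psi$ holds if, for some infinite extension of $\rho$, the sequence of its prefixes from $\rho$ onward satisfies $\psi$.
- $\mathsf{Cur}_r\varphi$ holds if $\varphi$ holds at $r$ runs that have the observation of $\rho$ and distinct last states.
- $\mathsf{Del}_r\gamma$ holds if at least $r$ states of the delayed-state estimate for instant $k$ satisfy $\gamma$.
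- ${\downarrow}\varphi$ holds if $\varphi$ holds with mark $n$.

A system satisfies $\varphi$ if every run $q_0$ with mark $0$ does.

Write $\mathsf A\psi=\neg\mathsf E\neg\psi$, $\mathsf{Kn}\,\varphi=\neg\mathsf{Cur}_1\neg\varphi$ and $\mathit{one}=\neg\mathsf{Cur}_2\top$. In the table, $\mathit{Bd}$ and $\mathit{Ind}$ are attributes for the boundary and indicator states of [1].

| Property | Formula |
|---|---|
| Diagnosability | $\mathsf A\Box(F\to\mathsf A\Diamond\,\mathsf{Kn}\,F)$ |
| Predictability | $\neg\mathsf E[\neg\mathsf{Kn}\,\mathit{Ind}\ \mathcal U\ (\mathit{Bd}\wedge\neg\mathsf{Kn}\,\mathit{Ind})]$ |
| I-detectability | $\mathsf A\Diamond\neg\mathsf{Del}_2\mathit{Init}$ |
| Strong detectability | $\mathsf A\Diamond\mathsf A\Box\,\mathit{one}$ |
| Weak detectability | $\mathsf{Cur}_1\mathsf E\Diamond\Box\,\mathit{one}$ |
| Strong periodic detectability | $\mathsf A\Box\mathsf A\Diamond\,\mathit{one}$ |
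| Weak periodic detectability | $\mathsf{Cur}_1\mathsf E\Box\Diamond\,\mathit{one}$ |
| Delayed detectability | $\mathsf A\Box{\downarrow}\mathsf A\Diamond\neg\mathsf{Del}_2\top$ |
| Initial-state opacity | $\mathsf A\Box\,\mathsf{Del}_1(\mathit{Init}\wedge\neg S)$ |
| Current-state opacity | $\mathsf A\Box\neg\mathsf{Kn}\,S$ |
| Infinite-step opacity | $\mathsf A\Box{\downarrow}\mathsf A\Box\,\mathsf{Del}_1\neg S$ |

Several standard definitions require a uniform bound on a delay. By the next lemma, formulae are evaluated on a finite graph, where $\mathsf A\Diamond$ always comes with such a bound.

**Lemma 1.** For a fixed $\varphi$, the truth of $\varphi$ at a marked run depends only on a configuration of $O(N\log N)$ bits, which can be updated along the run. Whether $G$ satisfies $\varphi$ is decidable from $K_G$ in nondeterministic space $O(N\log N)$.

*Proof.* Let $r$ bound the indices in $\varphi$. A configuration stores the last state of the run and the current-state estimate $Y$.

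For $y\in Y$ and each $\gamma$ in $\varphi$, it also stores a set $A_\gamma(y)$. This is the set of $\gamma$-states occupied at the marked instant by runs that have the given observation and end in $y$. A set with $r$ or more elements is replaced by the symbol $\infty$. All of this takes $O(N\log N)$ bits.

After a new observation $o$, the set $A_\gamma(y')$ is the union of the sets $A_\gamma(y)$ over the $o$-predecessors $y\in Y$ of $y'$. The truncated union is determined by the truncated sets. The operator $\downarrow$ resets $A_\gamma(y)$ to $\{y\}$ or $\emptyset$. The operator $\mathsf{Del}$ inspects $\bigcup_yA_\gamma(y)$, and $\mathsf{Cur}$ varies only the last state.

By induction on subformulae, truth at a configuration is decidable within the stated space. By (T2), so is falsity. For $\mathsf E\psi$, guess an accepting lasso in the product of the configuration graph and a Büchi automaton for $\psi$, calling the procedures for its atoms. For $\mathsf{Cur}$, enumerate $Y$. The other cases are immediate. ∎

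**Remark 1.** Strong and weak detectability are not captured by the convergence of observationally equal infinite runs, as Theorems 4 and 5 of the May 2022 version of [1] assert. Take states $0,1$, with $0$ initial and all four transitions present. Observe the transitions leaving $0$ as $o_1$ and those leaving $1$ as $o_2$. An infinite observation determines the run, so both formulae of [1] hold. Yet every nonempty observation has estimate $\{0,1\}$.

> **Theorem 1 (HyperLTL for the Estimate Logic).** Every formula of the estimate logic is definable over $\tilde K_G$. For every $k\geq1$, one of them needs at least $k-1$ quantifier alternations.

The first part uses $\tau$ to name instants, in the manner of [1], [2], [10]. The second part rests on the fact that a trace in a tree sees only one branch.

*Proof.* Represent an infinite run by a trace without $\tau$. Represent an instant $n$ by a trace whose first $\tau$ occurs at $n+1$.

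Definition 3 unfolds into a first-order statement about runs and instants. Its atomic statements compare instants, test an attribute of a run at an instant, or compare two runs at an instant. These statements, and the conditions for representing a run or an instant, are quantifier-free uniform formulae by (T1). Relativizing the quantifiers and passing to prenex form gives the sentence.

For the lower bound, put $\varphi_0=S$ and $\varphi_{k+1}=\mathsf E\bigcirc\neg\varphi_k$. Fix $\ell\ge1$ and define trees as follows.

- $T_0^1$ is a secret leaf, and $T_0^0$ is a non-secret leaf.
- $T_{k+1}^0$ is a root with $\ell+1$ subtrees $T_k^1$.
- $T_{k+1}^1$ is obtained from $T_{k+1}^0$ by replacing one of these subtrees with $T_k^0$.

Make the root initial, put a loop on each leaf, and give all transitions distinct events with the same observation. Then $T_k^b$ satisfies $\varphi_k$ if and only if $b=1$.

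A trace is specified by a leaf and its pattern of $\tau$'s. The atoms on a tuple of traces depend only on the patterns, the attributes of the leaves, and the depths of their pairwise lowest common ancestors.

Consider the game in which Spoiler picks at most $\ell$ leaves in $k$ possibly empty blocks. He starts in $T$ and switches between $T$ and $T'$ after each block. Duplicator answers each block in the other tree and must preserve attributes and ancestor depths. Write $T\Rightarrow_kT'$ if she wins. She can also copy the patterns. Hence, if $T\Rightarrow_kT'$, every sentence with at most $\ell$ quantifiers in $k$ blocks, the first existential, passes from $T$ to $T'$.

We claim that $T_k^0\Rightarrow_kT_k^1$. For $k=1$, this holds because $T_1^1$ has $\ell$ secret leaves. For $k+1$, Spoiler's first block misses some subtree of the root. Duplicator pairs that subtree with the exceptional subtree $T_k^0$, and pairs the others by isomorphisms. The remaining $k$ blocks start in $T_{k+1}^1$, so she can use $T_k^0\Rightarrow_kT_k^1$ on the exceptional pair.

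Suppose a sentence with $\ell$ quantifiers and fewer than $k$ blocks defined $\varphi_k$. Its negation would pass from $T_k^0$ to $T_k^1$, a contradiction. ∎

## V. Space-Bounded Computation in HyperLTL

A trace that stays in a strongly connected component can revisit its states in any order. We use this to run a computation on the component with only one alternation. Throughout this section, fix one of the two constructions $\tilde K_G$ and $K_G^\circ$.

### A. Windows

A *move* is a transition between two states of $Q$. A trace can also *rest* by alternating between $q$ and $q^c$. Since resting takes two steps, we keep track of parity.

The *node graph* has an edge $(q,b)\to(q',1-b)$ for each move $q\to q'$ and each $b\in\{0,1\}$. We keep only the nodes reachable from the *initial nodes* $Q_0\times\{0\}$. Every node has a successor.

At instant $t$, a trace at $q$ *holds* the node $(q,t\bmod2)$, and a trace at $q^c$ holds $(q,(t-1)\bmod2)$. Thus a move follows an edge, while resting keeps the node.

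For nodes $u,v$, write:

- $u\approx v$ if they have the same system state;
- $u\parallel v$ if they have the same parity;
- $u\sim v$ if they have the same parity and the same observation component.

Note that $u=v$ exactly when $u\approx v$ and $u\sim v$. Two paths of equal length are *companions* if their nodes are related by $\sim$ at every instant.

**Definition 4 (Window).** A *window of rank $a$* is a tuple $(U_1,s_1,\dots,U_a,s_a)$ of node sets $U_i$ and nodes $s_i\in U_i$ such that:

1. $U_1$ is closed under successors;
2. $s_1,\dots,s_a$ are the ends of pairwise companion paths from initial nodes.

The window is *recurrent* if, for all $i$ and all $u,v\in U_i$, there is a nonempty path from $u$ to $v$ inside $U_i$.

We view a window as a relational structure on the disjoint union of its *sorts* $U_i$. It carries the constants $s_i$, the edges inside each sort, the attributes, the predicate "the observation component is $\epsilon$", and the relations $\approx,\parallel,\sim$. Its size is $m=\sum_i|U_i|$. Note that $|U_1|\ge2$.

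> **Proposition 1 (HyperLTL for Windows).** Let $a,d\ge1$, and let $\mathcal C$ be a class of windows of rank $a$. Suppose a nondeterministic machine decides membership in $\mathcal C$ in space $O(m^d\log m)$, given the tables of a window with its elements in any order. Then there is a uniform sentence $\Phi$ with prefix $\exists^a\forall^d$ such that, for every $G$:
>
> (i) if $G$ has a recurrent window in $\mathcal C$, then $\Phi$ holds;
>
> (ii) if $\Phi$ holds, then $G$ has a window in $\mathcal C$.

We first turn the machine into a program whose errors can be exposed by $d$ traces. The existential traces then execute this program forever, and the universal traces look for errors.

### B. Programs on Windows

A *program* is a finite control graph whose edges carry instructions. It has finitely many *pointers*, each ranging over one sort. They include the read-only pointers $s_i$ and a distinguished pointer $r_i$ for each sort.

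It also has finitely many *arrays*. An array of sort $i$ has cells $U_i^d$, which hold distinct *keys* from a linearly ordered set. A cell is addressed by a tuple of $d$ pointers. The instructions are:

- **choose** $p$: assign to $p$ any element of its sort.
- **test**: proceed only if a given atomic or negated atomic statement about pointers is true in the window.
- **compare** $A,\bar p,\bar p'$: proceed only if, in array $A$, the key at $\bar p$ exceeds the key at $\bar p'$.
- **swap** $A,\bar p,\bar p'$: exchange these two keys.
- **open**$_i$ and **close**$_i$: these delimit a *roll call*. It can be closed only if every element of $U_i$ has been chosen for $r_i$ since it was opened.
- **accept**: return to the start of the control graph.

A *round* is an execution from the start through the next **accept**. Every program begins by choosing all writable pointers, testing $s_i\approx s_i$ for each $i$, and making a roll call of each sort.

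**Lemma 2.** There is a program that, on every window and from every initial placement of keys, can complete a round if and only if the window belongs to $\mathcal C$.

*Proof.* For each sort, reserve an array that is never swapped. Order the sort by the keys in the cells $(u,\dots,u)$ of that array.

To find the successor of $u$, choose $v>u$ and check in a roll call that each $w$ satisfies $w\le u$ or $v\le w$. Least and greatest elements are found in the same way. Concatenating the sorts gives an ordered universe with successor.

Tuples of pointers now serve as counters of $O(\log m)$ bits. The program can therefore read the tables of the window and perform any logarithmic-space computation [20].

It remains to provide the work tape. Give the program $c$ further arrays of each sort, and let it use those of a largest sort. Each of these has $h\ge\max\{2,(m/a)^d\}$ cells. Number them lexicographically from $1$ to $h$, and put
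$$e_j=\bigl|\{l<j:\mathrm{key}(l)<\mathrm{key}(j)\}\bigr|\in\{0,\dots,j-1\}.$$
The program reads $e_j$ by comparisons.

To increase $e_j$ by one, it swaps cell $j$ with the cell holding the next larger key among the first $j$ cells. The two keys are adjacent in rank among those cells, so the relative order in cells $1,\dots,j-1$ is unchanged. The set of keys in cells $1,\dots,j$ is unchanged too. Hence no other $e_l$ changes. Decreasing $e_j$ is symmetric.

Thus the $e_j$ are independent registers of $\lfloor\log_2j\rfloor$ bits each. One array holds $\Omega(h\log h)=\Omega(m^d\log m)$ bits, so a sufficiently large constant $c$ accommodates the work tape. The program clears the registers and simulates the machine. The answer does not depend on the order of the elements. ∎

### C. The Sentence

Call $\pi_1,\dots,\pi_a$ the *provers* and $\eta_1,\dots,\eta_d$ the *checkers*. Let $t_0$ be the last instant before any prover shows $\tau$.

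An instant $t>t_0$ is a *display of sort $i$ with code $j$* if both of the following hold:

- $\pi_i$ is the only prover that moves from $t-1$ to $t$;
- exactly $2j$ or $2j+1$ steps then pass before any prover moves again.

Codes range over a fixed finite set of positive integers. The *displayed node* is the node that $\pi_i$ holds at $t$.

A checker $\eta$ *meets* the display if it holds that node at $t$. This is expressed at $t$ by
$$\neg\tau^\eta\wedge x^\eta=x^{\pi_i}\wedge o^\eta=o^{\pi_i}.$$
Likewise, the relations $\approx$, $\parallel$ and $\sim$ between the node of $\eta$ and the displayed node are expressed by $x^\eta=x^{\pi_i}$, by $\neg\tau^\eta$, and by $\neg\tau^\eta\wedge o^\eta=o^{\pi_i}$, respectively.

Each instruction is written as a *block* of displays of pointer values.

- A **choose** displays the new value.
- A **test** displays its one or two arguments.
- A **compare** or **swap** displays $p_1,p'_1,p_1,\ \dots,\ p_d,p'_d,p_d$.
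- Every other instruction displays $s_1$.

The code of a display identifies the edge of the control graph and the position within the block.

The condition $\mathrm{Format}$ on the provers says the following.

- The instant $t_0$ exists, and the provers have equal observations up to $t_0$.
- The displays have the correct sorts. They spell the blocks of an infinite control path from the start, with infinitely many **accept** instructions.
- Every unary test is true at its display.
- In a positive edge test of sort $i$, the prover $\pi_i$ makes exactly one move between the two displays.

The checkers can raise five objections. In the first four, $\eta=\eta_1$.

**O1 (A pointer changes).** There are two successive displays of one pointer, the second not a **choose**, such that $\eta$ meets the first, rests, and misses the second. For this objection, $t_0$ counts as a display of each $s_i$ by $\pi_i$.

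**O2 (A binary test is false).** In a test of $\approx,\parallel,\sim$ or a negation of these, $\eta$ meets the first display and rests, and the tested statement fails between its node and the second displayed node. Alternatively, in a negative edge test, $\eta$ meets both displays and makes exactly one move between them.

**O3 (Roll calls are incomplete).** For some $i$, the checker $\eta$ eventually rests forever and meets infinitely many displays of sort $i$. However, in infinitely many roll calls of sort $i$, it meets no choice of $r_i$.

**O4 (The first sort is not closed).** The checker $\eta$ meets a display of sort $1$, makes exactly one move afterwards, and meets only finitely many displays of sort $1$.

**O5 (Keys descend forever).** For some array $A$, the following holds from some instant on. The checkers move only within blocks of instructions on $A$. In such a block, let $t_k<t_k'<t_k''$ be the three displays for coordinate $k$. The checkers do one of three things:

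- *Stay:* none moves. If the instruction is a **swap**, some $\eta_k$ misses $t_k$ and some $\eta_l$ misses $t_l'$.
- *Go forward:* each $\eta_k$ meets $t_k$ and $t_k'$, and moves only between them.
- *Go backward*, allowed only in a **swap**: each $\eta_k$ meets $t_k'$ and $t_k''$, and moves only between them.

Moreover, they go forward in infinitely many **compare** blocks.

There are finitely many codes, and blocks contain boundedly many displays. All the conditions above are therefore first-order statements about instants and uniform atoms. By (T1), we obtain a uniform sentence
$$\Phi=\exists\pi_1\cdots\exists\pi_a\,\forall\eta_1\cdots\forall\eta_d.\ \bigl[\mathrm{Format}\wedge\neg(\mathrm{O1}\vee\dots\vee\mathrm{O5})\bigr].$$

*Proof of Proposition 1.* (i) Take a recurrent window in $\mathcal C$ and any placement of keys. By Lemma 2, infinitely many rounds can be executed one after another.

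The provers follow companion paths to $s_1,\dots,s_a$, rest for two steps, and then display this execution. To display a node of sort $i$, the prover $\pi_i$ walks to it without pausing, along a nonempty path in $U_i$, while the others rest. For the second display of a positive edge test, it uses that edge. All provers then rest for $2j$ or $2j+1$ steps, whichever leaves the next walker in a state of $Q$. Hence $\mathrm{Format}$ holds.

Objections O1–O3 fail because the execution is correct. Objection O4 fails because $U_1$ is closed and all its nodes are displayed in every round.

Suppose the checkers raise O5. After first going forward, they hold a cell of $A$. The three rules ensure that the key in the cell they hold is preserved through every swap. That key decreases whenever they go forward in a comparison, and it does not change otherwise. There are finitely many keys, so this is impossible. Thus $\Phi$ holds.

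(ii) Take provers witnessing $\Phi$. Let $s_i$ be the node of $\pi_i$ at $t_0$. Let $U_i$ be the set of nodes displayed infinitely often with sort $i$.

A checker can copy a prover up to any display. It can then rest forever, or make any one move and rest forever. The absence of O1–O4 therefore gives four facts.

1. Displayed pointer values change only at **choose** instructions. In particular, $s_i\in U_i$.
2. All tests are true, where we also use $\mathrm{Format}$.
3. All but finitely many roll calls of sort $i$ contain every node of $U_i$.
4. $U_1$ is closed under successors.

Thus $W=(U_1,s_1,\dots,U_a,s_a)$ is a window.

Fix an array. Place a distinct token on every $d$-tuple of nodes, and move the tokens according to the displayed swaps. Write $\kappa\succ\kappa'$ if infinitely many comparisons have token $\kappa$ in their first cell and $\kappa'$ in their second. We claim that $\succ$ has no cycle.

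Otherwise, select comparisons at increasing times that go around a cycle forever. Let each $\eta_k$ copy the prover up to $t_k'$ in the first selected block. From then on, the checkers follow the token in the cell they hold.

- At a swap, they go forward if they hold its first cell, go backward if they hold only its second, and stay otherwise.
- At a selected comparison, they go forward to the next token of the cycle.
- At any other comparison, they stay.

Each passage is feasible: a checker that meets a display is in the same Kripke state as the prover, so it can copy the prover until the next display. These checkers raise O5, which proves the claim.

For each array, extend $\succ$ to a linear order and use the tokens as keys. All but finitely many comparisons are then true. A sufficiently late round therefore uses only nodes of $W$, has complete roll calls, and makes only true tests and comparisons. It is a valid round on $W$ from some placement of keys. By Lemma 2, $W\in\mathcal C$. ∎

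## VI. A-Diagnosability & A-Detectability in HyperLTL

**Definition 5.** A system is *A-diagnosable* if it satisfies $\mathsf A\Box(F\to\mathsf E\Diamond\,\mathsf{Kn}\,F)$. It is *A-detectable* if it satisfies $\mathsf A\Box\mathsf E\Diamond\mathsf A\Box\,\mathit{one}$.

These are the qualitative forms of the notions in [3], [4]. With positive transition probabilities, the state and its estimate form a finite Markov chain, which almost surely enters a bottom component.

**Example 1.** Let $G_1$ have states $0,1,2$, with $0$ and $2$ initial. An unobservable fault leads from $0$ to $1$. State $1$ has loops observed as $o_1,o_2$, and state $2$ has loops observed as $o_1,o_3$. Then $G_1$ has both properties.

Deleting the $o_2$- and $o_3$-loops gives a system $H$ with neither property. The restrictions $H'$ and $H''$ of $H$ to $\{0,1\}$ and to $\{2\}$ again have both.

> **Theorem 2 (HyperLTL for A-Diagnosability and A-Detectability).** Consider either property and a prefix with at most one alternation. The property is definable over $\tilde K_G$ with that prefix if and only if the prefix is $\forall^a\exists^d$ with $a\ge2$ and $d\ge1$. In particular, $\forall\forall\exists$ suffices and two trace variables do not.

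A violation may appear to involve many parts of the system. We show that it can always be confined to two strongly connected components, one for the true run and one for the misleading runs. Two provers can then certify it.

*Proof.* ($\Rightarrow$) Suppose a sentence with prefix $\exists^k\forall^l$, where $k,l\ge0$, defines the property. Take the disjoint union of $k+1$ copies of $G_1$ with disjoint observation alphabets. It has the property, and the $k$ witness traces miss one copy. Replace that copy by $H$. This only removes traces and keeps the witnesses, so the sentence still holds. But the property now fails.

Suppose instead that the prefix is $\forall\exists^d$. Some trace of $\tilde K_H$ has no witnesses. It is also a trace of $\tilde K_{H'}$ or $\tilde K_{H''}$, where it still has none. But both of these systems have the property.

($\Leftarrow$) Dummy quantifiers can be added, so it suffices to treat $\forall\forall\exists$. Identify runs with paths from initial nodes.

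For A-diagnosability, let $\theta(u,v)$ say that $u$ is faulty and $v$ is not. For A-detectability, let it say that $u\not\approx v$. A finite run is *ambiguous* if it has a companion run such that $\theta$ holds between their last nodes. The property fails if and only if
$$\text{there is a finite run }\rho\text{ such that every finite extension of }\rho\text{ has an ambiguous extension.}\tag{1}$$

For A-detectability, (1) is the negation of the definition. For A-diagnosability, failure means that all extensions of some faulty run are ambiguous, which implies (1). Conversely, under (1), extend $\rho$ to a faulty run. Every further extension is ambiguous, since prefixes of fault-free runs are fault-free.

Let $\mathcal C$ consist of the windows $(U_1,s_1,U_2,s_2)$ that satisfy (1) locally. That is, the true paths start at $s_1$, and their companions start at $s_2$ and stay in $U_2$.

This condition consists of three nested reachability questions on pairs $(u,Y)$ with $u\in U_1$ and $Y\subseteq U_2$. By (T2), it is decidable in nondeterministic space $O(m)$. Let $\Phi$ be the $\exists\exists\forall$ sentence given by Proposition 1.

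If $\Phi$ holds, some window lies in $\mathcal C$. Prepend the companion paths leading to $s_1$ and $s_2$. Since $U_1$ is closed under successors, we obtain (1).

Now assume (1). We construct a recurrent window in $\mathcal C$. Extend $\rho$ so that it ends, at instant $n$, in a node $s$ of a bottom strongly connected component $B$ of the node graph.

*Case 1: the property is A-detectability, and some node of $B$ has distinct successors $v\sim v'$.* Every path from $s$ can be extended through that node to $v$. Replacing its last node by $v'$ gives a companion, and $v\not\approx v'$. Hence $(B,s,B,s)$ is a recurrent window in $\mathcal C$.

*Case 2: otherwise.* For $u\in B$ and companion edges $u\to u'$ and $v\to v'$, we have
$$\theta(u',v')\ \Longrightarrow\ \theta(u,v).\tag{2}$$
For A-detectability, $u\approx v$ would give $u=v$, and then $u'=v'$ because Case 1 does not apply. For A-diagnosability, $u$ is faulty because it is reachable from $u'$, and $v$ is fault-free because $v'$ is.

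Call a companion run of an extension of $\rho$ *good* if $\theta$ holds at every instant from $n$ on. By (1) and (2), every finite extension of $\rho$ has a good companion. By König's lemma, so does every infinite extension.

Let $\Omega$ be the nonempty compact metric space of infinite extensions of $\rho$. Consider a finite run $\sigma$ that ends at an instant $n_\sigma\ge n$ in a strongly connected component $C_\sigma$ containing a cycle. Let $\Omega_\sigma$ consist of the elements of $\Omega$ that have a good companion beginning with $\sigma$ and remaining in $C_\sigma$ afterwards.

Each $\Omega_\sigma$ is closed, again by König's lemma. These countably many sets cover $\Omega$, because every infinite path eventually stays in one component. By the Baire category theorem, some $\Omega_\sigma$ contains all infinite extensions of a finite run $\rho'$ extending $\rho$. We may take $\rho'$ longer than $\sigma$.

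Let $s_1$ be the node of $\rho'$ at instant $n_\sigma$, and let $s_2$ be the last node of $\sigma$. Then $(B,s_1,C_\sigma,s_2)$ is a recurrent window. The part of $\rho'$ from instant $n_\sigma$ onward shows that it lies in $\mathcal C$.

In both cases $\Phi$ holds. Hence $\neg\Phi$ defines the property with prefix $\forall\forall\exists$. ∎

## VII. Completeness with Restart

Restart makes the whole node graph strongly connected, so one prover can inspect the entire system.

Call a property *determined by $K_G$* if it depends only on the isomorphism type of $Q$ equipped with $Q_0$, the transitions of $K_G$, the attributes, and the equivalences "same system state" and "same observation". Every definable property is of this kind. Algorithms receive the tables of this structure as input.

> **Theorem 3 (Exact Power of One Alternation).** Let $a,d\ge1$. For a property determined by $K_G$, the following are equivalent.
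>
> 1. It is definable over $K_G^\circ$ with prefix $\exists^a\forall^d$.
> 2. It is definable over $K_G^\circ$ with prefix $\forall^a\exists^d$.
> 3. It is decidable in nondeterministic space $O(N^d\log N)$.

Thus neither the order of the two blocks nor the length of the outer block affects expressive power.

*Proof.* By (T2), condition 3 is preserved under negation. It therefore suffices to show that conditions 1 and 3 are equivalent.

($1\Rightarrow3$) Take a Büchi automaton for the negation of the quantifier-free part, reading valuations of the uniform atoms. Its size does not depend on $G$. Its product with $d$ copies of $K_G^\circ$ has $O(N^d)$ states. This product reads $a$-tuples of runs of $K_G^\circ$ and accepts those that some $d$ traces refute.

By (T3), the states of its complement take $O(N^d\log N)$ bits. Guess an accepting lasso in the product of this complement with $a$ copies of $K_G^\circ$.

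($3\Rightarrow1$) We may take $a=1$. One or two restarts lead from any node to any state of $Q_0$, with either parity. Hence the node graph is all of $Q\times\{0,1\}$ and is strongly connected. Windows of rank $1$ exist. Each of them is recurrent and has $U_1=Q\times\{0,1\}$.

Such a window determines $K_G$ in logarithmic space. The nodes with the parity of $s_1$ form a copy of $Q$. On this copy, the predicate for $\epsilon$ gives $Q_0$, and $\approx,\sim$ give the two equivalences.

There is a transition from $u$ to $v$ in $K_G$ exactly when $v\notin Q_0$ and some node $u'\approx u$ has an edge to $v$. Indeed, the moves entering $Q_0$ are exactly the restarts, and a transition of $K_G$ does not depend on the observation component of its source.

Apply Proposition 1 to the class of windows whose recovered structure has the property. Since $m=2N$, the space bound is met. ∎

**Corollary 1.** A property determined by $K_G$ is definable over $K_G^\circ$ with one alternation if and only if it is in PSPACE. Moreover, $\forall\exists^{d+1}$ defines strictly more properties over $K_G^\circ$ than $\forall\exists^d$, for every $d\ge1$.

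*Proof.* The first claim follows from Theorem 3 and Savitch's theorem [20].

For the second, encode a binary word of length $n$ by the secret states of a path that ends in a loop. Then $N=n+O(1)$. The nondeterministic space hierarchy theorem [17] gives a language in $\mathrm{NSPACE}(n^{d+1})$ that is not in $\mathrm{NSPACE}(n^d\log n)$. Apply Theorem 3 to the property that $K_G$ encodes a word of this language. ∎

> **Theorem 4 (Two Traces Suffice).** Every formula of the estimate logic is definable over $K_G^\circ$ with prefix $\forall\exists$, and also with prefix $\exists\forall$. The alternation cannot be removed for A-diagnosability or A-detectability.

*Proof.* The first claim follows from Lemma 1 and Theorem 3 with $a=d=1$.

For the second, use Example 1. The trace sets of $K^\circ_{H'}$, $K^\circ_H$ and $K^\circ_{G_1}$ increase in this order. A purely existential sentence true for $H'$ is true for $H$. So is a purely universal sentence true for $G_1$. But $H'$ and $G_1$ have both properties, and $H$ has neither. ∎

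**Example 2.** The formula
$$\mathsf A\Box{\downarrow}\bigl(F\to\mathsf E\Diamond(\mathsf{Kn}\,F\wedge\mathsf{Del}_3\neg S)\bigr)$$
says that, from every faulty instant, the fault can be diagnosed in a way that leaves at least three non-secret candidates for the state at that instant. It combines branching time, diagnosis and delayed estimation. By Theorem 4, two trace variables express it over $K_G^\circ$.

## VIII. Concluding Discussions

Branching time does not force the framework of [1] out of HyperLTL. Its modified Kripke structure already supports the whole estimate logic, and it supports A-diagnosability and A-detectability with a single alternation.

Over that structure, alternation depth is not a measure of verification complexity alone. The formulae $\varphi_k$ in the proof of Theorem 1 are decidable in polynomial time, yet they need arbitrarily many alternations. With restart, one alternation corresponds exactly to polynomial space, and the length of the inner block fixes the space bound.

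We have not characterized the properties definable without alternation. Nor have we tried to minimize the sentences, whose size will decide whether the construction is useful with existing model checkers.
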